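# A PRIMAL PROOF OF THE BONNANS–BOUHTOU THEOREM ON THE TRUST REGION AFFINE INTERIOR POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We give a short, self-contained proof of the convergence theorem of Bonnans and Bouhtou for the trust region affine scaling method. The problem is a quadratic program whose feasible set is bounded and contains a strictly positive point. Every limit point minimizes the cost over the affine hull of its face. If each such face problem has at most one feasible solution, the iterates converge, and their limit is stationary when it is nondegenerate. If the cost is convex and one limit point is nondegenerate, all limit points are optimal. The proof compares each iterate with other points of the trust region, and uses neither multipliers of the subproblem nor dual estimates. It also covers the variant with a safeguarded linesearch.*

Keywords: Affine scaling, Dikin ellipsoid, trust region, quadratic programming, convergence.

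## 1. INTRODUCTION

The affine scaling method replaces the nonnegativity constraints of a problem by an ellipsoid centered at the current point, and minimizes the cost over that ellipsoid. It goes back to Dikin [3], whose proof for primal nondegenerate linear programs is presented in [11]. Tseng and Luo [10] obtained linear convergence of the iterates for linear programs without nondegeneracy.

For quadratic costs, the method was studied by Ye and Tse [13] in the convex case and by Ye [12] in the nonconvex case. Sun [8] dispensed with nondegeneracy for convex problems and sufficiently small steps. Bonnans and Bouhtou [1] proved the theorem considered here, which treats convex and nonconvex costs and any radius in $(0,1)$.

Later, Bonnans and Pola [2] considered more general smooth costs, and Monteiro and Wang [6] convex or concave ones. Monteiro and Tsuchiya [5] removed the nondegeneracy hypothesis for convex quadratic programs and any radius in $(0,1)$, by a much longer potential function analysis. Tseng [9] proved linear convergence of the cost in the nonconvex case when it stays bounded below, and convergence of the iterates for box constraints under a rank condition on the Hessian. We know of no proof of the whole theorem of [1] simpler than the original one.

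That proof works with the multipliers of the subproblem. It starts from their first and second order characterization and derives summability estimates. For a convex cost it then shows that the dual estimates converge. This takes a projection formula to bound them, a theorem of Mangasarian [4] to show that they have finitely many limit points, and a connectedness argument.

Our purpose is to remove this whole dual analysis. We use one identity for quadratic functions and two consequences of it. The only other tools are linear algebra and the extraction of convergent subsequences. A single test direction gives the sign of the limiting multipliers, in the convex and nonconvex cases alike.

Several ideas are borrowed.

- Proposition 2.1 (iii) is a form of inequality (2.10) of [1] (see also [12]). In [1] it is derived from the multipliers and applied to the limit points of the extended algorithm.
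- Convergence under (H1) follows the argument of [1], in a more direct form.
- Combining a linear rate for the cost with a bound on the steps is the plan of [10], also found in [6, 8, 9]. We obtain both bounds from one compactness argument, which ends with a sign observation used by Stewart [7] for scaled projections.
- The remark that a coordinate tending to zero must decrease infinitely often is classical in this subject [1, 11].

Section 2 proves Theorem 2.1 of [1]. Section 3 checks that the same proof gives Theorem 3.1 of [1], where the radius varies and a linesearch is added.

## 2. THE BASIC ALGORITHM AND ITS CONVERGENCE

Let $f(x):=c^Tx+\frac12x^TQx$, where $Q$ is a symmetric $n\times n$ matrix, and let $A$ be a $p\times n$ matrix with null space $\mathcal N(A)$. The problem is

$$\min f(x);\quad Ax=b;\quad x\ge0. \tag{P}$$

Write $A^{-1}b:=\{x;\ Ax=b\}$. Throughout, the feasible set $F$ of (P) is bounded and contains a point $x>0$. With an iterate $x^k>0$ we associate

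$$\langle u,v\rangle_k:=\sum_{i=1}^n\frac{u_iv_i}{(x_i^k)^2},\qquad \|u\|_k:=\langle u,u\rangle_k^{1/2},\qquad E_k:=\{x\in A^{-1}b;\ \|x-x^k\|_k\le\delta\}.$$

The Euclidean norm is denoted by $\|\cdot\|$.

**Algorithm 1**

0) Take $x^0\in F$ with $x^0>0$, and $\delta\in(0,1)$. Set $k:=0$.

1) Find $d^k$ such that $x^k+d^k$ is a global minimizer of $f$ over $E_k$. Set $x^{k+1}:=x^k+d^k$.

2) If $\|d^k\|_k<\delta$, stop. Otherwise increase $k$ by one and return to 1).

A sequence that stops is continued as a constant sequence. Since $|d_i^k|\le\delta x_i^k$, we have

$$0<x^{k+1}\le 2x^k, \tag{2.1}$$

and the iterates stay in the compact set $F$.

For $x\in F$ put $I(x):=\{i;\ x_i=0\}$. For $I\subset\{1,\dots,n\}$ consider

$$\min f(x);\quad Ax=b;\quad x_I=0. \tag{$P_I$}$$

The two hypotheses of [1] are the following. The second concerns a given point $\bar x\in F$.

**(H1)** No problem $(P_I)$ has two distinct solutions in $F$.

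**(H2)** The only $\lambda\in\mathbb R^p$ with $(A^T\lambda)_j=0$ for all $j\notin I(\bar x)$ is $\lambda=0$.

Equivalently, (H2) says that the columns of $A$ with index outside $I(\bar x)$ span $\mathbb R^p$.

**THEOREM 2.1** (Bonnans and Bouhtou): *Every sequence $\{x^k\}$ produced by Algorithm 1 has the following properties.*

(i) *If $\|d^k\|_k<\delta$, then $x^{k+1}$ solves* (P) *globally, and $x^l=x^{k+1}$ for $l>k$.*

(ii) *Each limit point $\bar x$ solves $(P_{I(\bar x)})$.*

(iii) *Under* (H1), *the sequence has a limit $\bar x$. If moreover* (H2) *holds at $\bar x$, there are $\bar\lambda,\bar\mu$ such that*

$$\nabla f(\bar x)+A^T\bar\lambda=\bar\mu,\quad A\bar x=b,\quad \bar x\ge0,\quad\bar\mu\ge0,\quad\bar x^T\bar\mu=0. \tag{2.2}$$

(iv) *If $f$ is convex and* (H2) *holds at some limit point, then all limit points solve* (P).

*Remark 2.1:* The condition in (i) is the stopping test. The statement in [1] compares $\|d^k\|_k^2$ with $\delta$, a misprint for $\delta^2$. In (iv), nondegeneracy is required at a single limit point.

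The proof rests on one lemma and one proposition.

**LEMMA 2.1:** *For $x,h\in\mathbb R^n$ and $0<s\le1$,*

$$s^2\,[f(x)-f(x+h)]\le f(x)-\min\{f(x+sh),\,f(x-sh)\}. \tag{2.3}$$

*In particular, a local minimizer of $f$ over $A^{-1}b$ is a global one.*

*Proof:* Expanding $f$ at $x$ gives

$$\tfrac{1+s}{2}\,f(x+sh)+\tfrac{1-s}{2}\,f(x-sh)=f(x)-s^2\,[f(x)-f(x+h)].$$

The left side is at least the minimum in (2.3), which proves the inequality. If $x$ is a local minimizer over $A^{-1}b$ and $h\in\mathcal N(A)$, the right side of (2.3) is nonpositive for small $s$. Hence $f(x)\le f(x+h)$. □

We denote the decrease achieved by the subproblem by

$$\Delta_k:=f(x^k)-f(x^k+d^k).$$

The only case of the theorem that needs work is the following one:

**(N)** No iterate minimizes $f$ over $A^{-1}b$.

**PROPOSITION 2.1:** *Assume* (N).

(i) *For every $k$, $\|d^k\|_k=\delta$ and $\Delta_k>0$.*

(ii) *If $h\in\mathcal N(A)$ and $\langle d^k,h\rangle_k<0$, then $f(x^k+d^k+sh)>f(x^k+d^k)$ for all small $s>0$.*

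(iii) *Let $x^k\to\bar x$ along a subsequence, and let $y$ be feasible for $(P_{I(\bar x)})$. Then there is a constant $C$ such that $f(x^k)-f(y)\le C\Delta_k$ along that subsequence.*

*Proof:* We have

$$f(x)>f(x^k+d^k)\quad\text{whenever } x\in A^{-1}b \text{ and } \|x-x^k\|_k<\delta. \tag{2.4}$$

Indeed, a point $x$ violating (2.4) would be a local minimizer over $A^{-1}b$, hence a global one. So would $x^{k+1}$, contrary to (N).

(i) Apply (2.4) to $x=x^k+d^k$ and to $x=x^k$.

(ii) For small $s>0$ we have $\|d^k+sh\|_k<\|d^k\|_k$, so (2.4) applies.

(iii) The ratio $(y_i-x_i^k)/x_i^k$ equals $-1$ for $i\in I(\bar x)$, and converges along the subsequence for the other indices. Thus $\|y-x^k\|_k$ is bounded along the subsequence, and there is a fixed $s\in(0,1]$ such that $x^k\pm s(y-x^k)\in E_k$. By (2.3), $s^2[f(x^k)-f(y)]\le\Delta_k$. □

*Proof of Theorem 2.1:*

**(i)** The point $x^{k+1}\in F$ is a local, hence global, minimizer of $f$ over $A^{-1}b$, and the algorithm stops there.

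Suppose next that (N) fails. Then all iterates from some index on minimize $f$ over $A^{-1}b$, and so do all limit points. This gives (ii), (iv), and (2.2) with $\bar\mu=0$. Under (H1), applied with $I=\emptyset$, the sequence is eventually constant, which completes (iii).

From now on we assume (N). The values $f(x^k)$ decrease to a finite limit $\bar f$. Hence $\Delta_k\to0$, and $f=\bar f$ at every limit point.

**(ii)** Passing to the limit in Proposition 2.1 (iii) gives $f(\bar x)\le f(y)$ for every $y$ feasible for $(P_{I(\bar x)})$.

**(iii)** *Convergence.* By (ii) and (H1), there are finitely many limit points. Let $\bar x$ be one of them, and $B$ a closed ball centered at $\bar x$ that contains no other. If the sequence does not converge, then $x^k\in B$ and $x^{k+1}\notin B$ for infinitely many $k$. Along a subsequence of these indices, $x^k\to\bar x$ and $x^{k+1}\to\hat x\in F$ with $\hat x\ne\bar x$. By (2.1), $\hat x$ vanishes on $I(\bar x)$. Since $f(\hat x)=f(\bar x)$, both points solve $(P_{I(\bar x)})$, contrary to (H1).

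*Stationarity.* This part assumes only that $x^k\to\bar x$ and that (H2) holds at $\bar x$. Put $I:=I(\bar x)$. By (ii), there is $\bar\lambda$ such that $\bar\mu:=\nabla f(\bar x)+A^T\bar\lambda$ vanishes outside $I$. We must show that $\bar\mu_i\ge0$ for each $i\in I$.

By (H2), there is $w\in\mathcal N(A)$ with $w_i=1$ and $w_j=0$ for $j\in I\setminus\{i\}$. Then $\bar\mu_i=\nabla f(\bar x)^Tw$. Since $0<x_i^k\to0$, we have $d_i^k<0$ for infinitely many $k$. For all large such $k$,

$$\langle d^k,\,w-d^k\rangle_k\le\sum_{j\notin I}\frac{d_j^kw_j}{(x_j^k)^2}-\delta^2<0,$$

because $d^k\to0$ and $\bar x_j>0$ for $j\notin I$. Proposition 2.1 (ii) gives $\nabla f(x^k+d^k)^T(w-d^k)\ge0$ for these $k$. In the limit, $\bar\mu_i\ge0$.

**(iv)** Here $Q$ is positive semidefinite. Put $v_k:=f(x^k)-\bar f$, so that $v_k\ge\Delta_k$. We claim that, for some $C>1$,

$$v_k+\|d^k\|^2\le C\Delta_k\quad\text{for all }k. \tag{2.5}$$

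If not, take a subsequence along which $(v_k+\|d^k\|^2)/\Delta_k\to\infty$, $x^k\to\bar x$, and $d^k/\|d^k\|\to z$, a unit vector of $\mathcal N(A)$. Proposition 2.1 (iii) with $y=\bar x$ bounds $v_k/\Delta_k$ along this subsequence. Therefore $\Delta_k/\|d^k\|^2\to0$ along it.

Since $f(x^k+\frac12d^k)\ge f(x^k+d^k)$, we have

$$\tfrac14(d^k)^TQd^k=f(x^k)-2f(x^k+\tfrac12d^k)+f(x^k+d^k)\le\Delta_k .$$

Dividing by $\|d^k\|^2$ gives $z^TQz=0$ in the limit, so $Qz=0$. Now divide the identity

$$c^Td^k+(x^k+\tfrac12d^k)^TQd^k=-\Delta_k$$

by $\|d^k\|$. As $x^k$ and $d^k$ are bounded, the limit is $c^Tz=0$. Thus $f$ is constant on every line parallel to $z$.

On the other hand, for large $k$ in the subsequence, $d_i^kz_i>0$ whenever $z_i\ne0$. Hence $\langle d^k,-z\rangle_k<0$, and by Proposition 2.1 (ii) $f$ increases strictly from $x^k+d^k$ in the direction $-z$. This contradiction proves (2.5).

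From (2.5) we get

$$v_{k+1}\le v_k-\Delta_k\le(1-1/C)\,v_k,\qquad \|d^k\|^2\le Cv_k. \tag{2.6}$$

So $\sum_k\|d^k\|<\infty$, and $\{x^k\}$ converges. Its limit $\bar x$ is the only limit point, so (H2) holds there. The stationarity part of (iii) gives (2.2). By convexity, $f(y)\ge f(\bar x)+\bar\mu^Ty\ge f(\bar x)$ for all $y\in F$. □

*Remark 2.2:* Neither (H1) nor (H2) was used to obtain (2.6). For a convex cost, therefore, either some iterate solves (P), or the iterates converge at a geometric rate. Results of this kind are known [5, 6, 8].

*Remark 2.3:* Convergence of the dual estimates, the main step of [1] in the convex case, now comes as a consequence. Assume (N), $x^k\to\bar x$, and (H2) at $\bar x$. The multipliers of the subproblem satisfy

$$\mu^k:=\nabla f(x^{k+1})+A^T\lambda^{k+1},\qquad \mu_j^k=-\nu_kd_j^k/(x_j^k)^2\quad(j=1,\dots,n).$$

Taking the product with $d^k$ gives $\nu_k\delta^2=-\nabla f(x^{k+1})^Td^k\to0$. Hence $\mu_j^k\to0$ for $j\notin I(\bar x)$, and (H2) yields $(\lambda^{k+1},\mu^k)\to(\bar\lambda,\bar\mu)$.

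## 3. THE EXTENDED ALGORITHM

The second algorithm of [1] lets the radius vary, possibly beyond 1, and prolongs the step by a linesearch. In this section $E_k$ has radius $\delta_k$ instead of $\delta$.

**Algorithm 2**

0) Take $x^0\in F$ with $x^0>0$, and $\delta\in(0,1)$. Set $k:=0$.

1) Find $\delta_k\ge\delta$ and $d^k$ such that $x^k+d^k$ is a global minimizer of $f$ over $E_k$ and $x^k+d^k>0$.

2) Take $\gamma_k\ge1$ with $x^k+\gamma_kd^k>0$, and let $\rho_k$ minimize $f(x^k+\rho d^k)$ over $\rho\in[1,\gamma_k]$.

3) Set $x^{k+1}:=x^k+\rho_kd^k$, increase $k$ by one and return to 1).

The safeguard (3.17) of [1] requires that, for a fixed $\theta\in(0,1)$ and all $k$,

$$0<x^{k+1}\le\theta^{-1}x^k. \tag{3.1}$$

**THEOREM 3.1** (Bonnans and Bouhtou): *Suppose that a sequence $\{x^k\}$ produced by Algorithm 2 satisfies* (3.1). *If $\|d^k\|_k<\delta_k$ for some $k$, then $x^k+d^k$ solves* (P) *globally. Moreover, assertions* (ii), (iii) *and* (iv) *of Theorem 2.1 hold for $\{x^k\}$.*

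*Proof:* The first assertion follows from Lemma 2.1. Keep the definition $\Delta_k:=f(x^k)-f(x^k+d^k)$. The linesearch ensures $f(x^{k+1})\le f(x^k+d^k)$, so

$$0\le\Delta_k\le f(x^k)-f(x^{k+1}). \tag{3.2}$$

The case where (N) fails is settled as in Section 2, so assume (N). Then (2.4) holds with $\delta_k$ in place of $\delta$. Proposition 2.1 follows with the same proof, its first assertion becoming $\|d^k\|_k=\delta_k\ge\delta$ and $\Delta_k>0$.

By (3.1), $|x_i^{k+1}/x_i^k-1|\le\theta^{-1}$ for all $i$. Hence $\rho_k\delta\le\|x^{k+1}-x^k\|_k\le\sqrt n/\theta$, and

$$1\le\rho_k\le\frac{\sqrt n}{\theta\delta}. \tag{3.3}$$

The proof of Theorem 2.1 uses the relation between $x^{k+1}$ and $d^k$ in four places, and each remains valid.

- The facts $\Delta_k\to0$, $\Delta_k\le v_k$ and $v_{k+1}\le v_k-\Delta_k$ follow from (3.2).
- In the convergence part of (iii), (3.1) replaces (2.1).
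- In the stationarity part, $\rho_k\ge1$ ensures that $d^k\to0$ and that $d_i^k$ has the sign of $x_i^{k+1}-x_i^k$.
- In (iv), $\sum_k\|d^k\|<\infty$ implies convergence of $\{x^k\}$, by the upper bound in (3.3). □
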